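# How Harmful Is Overfitting Beyond Basis Pursuit? An Exact Law for Concave Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Basis Pursuit (BP), the interpolator of minimum $\ell_1$-norm, can fit noisy data exactly and still be consistent. We study the non-convex penalties that promote sparsity more strongly, such as $\ell_q$ with $q<1$, SCAD and MCP. We consider sparse linear regression with $n$ samples and $p\gg n$ i.i.d. sub-Gaussian features. For every concave penalty that vanishes at zero at least like a power, we find the exact limit of the model error of the global minimizer. The limit is a one-dimensional integral that depends neither on the signal nor on the feature distribution. For $\ell_q$, the squared model error tends to $(1-q)\sigma^2$, where $\sigma^2$ is the noise variance. Hence a diagonal linear network of depth $D$ with minimum weight norm has excess risk $(1-2/D)\sigma^2$. We also obtain a necessary and sufficient condition for harmless overfitting, whose boundary is an MCP penalty with an explicit knot.

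## 1 Introduction

Overparameterized neural networks often predict well after fitting noisy labels exactly. Linear models have given a partial explanation, since there the excess risk of an interpolator can vanish [1]. Experiments suggest, however, that overfitting in deep networks is typically *tempered*: the excess risk is bounded but does not vanish [2]. It is therefore important to know how the price of overfitting depends on the inductive bias.

Ju, Lin and Liu [3] posed this question in order to find out which interpolators resemble deep networks. They proved finite-sample bounds for BP and asked about feature models other than the Gaussian one. Wang, Donhauser and Yang [4] later showed that, for Gaussian features, the squared model error of BP is asymptotic to $\sigma^2/\ln(p/n)$. The theory has since been developed for other norms and distributions [5–9]. These results concern convex programs.

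Depth leads to non-convex programs. Minimizing the weight norm of a diagonal linear network of depth $D$ amounts to minimizing the $\ell_{2/D}$ quasi-norm of its predictor [10]. Non-convex penalties such as SCAD [11] and MCP [12] are also standard in statistics. Existing results do not determine whether these interpolators are consistent:

- Recovery guarantees for $\ell_q$ [13, 14] do not give the error caused by fitting noise.
- The general lower bound for sparse interpolators [15] tends to zero for solutions with $n$ non-zero entries when $p/n\to\infty$.
- Exact formulas for $\ell_q$ have been predicted by the replica method when $p/n$ is fixed [16]. Rigorous results for non-convex estimators, such as [17, 18], also keep $p/n$ fixed and require additional conditions on the optimization landscape.

In this paper we determine the limiting error for general concave penalties, from $p\gg n$ up to nearly exponential $p$. To our knowledge, the result is new for every non-convex penalty, even with Gaussian features. We show that the excess risk always lies between $0$ and $\sigma^2$, and we characterize when it is $0$. We claim no improvement for BP itself, for which rates are known.

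The proof draws on several earlier ideas. Reducing the problem to the cost of fitting the noise alone follows [3]. Our upper bound adapts the successive encoder for sparse regression codes [19], and selects columns by rejection sampling as in channel simulation [20]. Our lower bound uses the sorted blocks of compressed sensing [21], with a first-moment constraint at every intermediate scale as in the generalized random energy model [22]. The main new ingredient is a sharp inequality (Lemma 6) that turns these constraints into simultaneous control of the penalty and the model error. A coupling extends the argument to non-Gaussian features.

## 2 Problem setting

We observe $n$ independent samples from the model
$$y=x^T\beta+e,\qquad x\in\mathbb R^p .$$
The entries of $x$ are i.i.d. from a fixed sub-Gaussian law with mean $0$ and variance $1$. The noise $e$ is independent of $x$ and has a fixed sub-Gaussian law with mean $0$ and variance $\sigma^2>0$. The vector $\beta$ is deterministic, with support $S$ of size $s$.

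Let $H\in\mathbb R^{n\times p}$ be the feature matrix. Dividing the data by $\sqrt n$, we write
$$Y=X\beta+\epsilon,\qquad X=H/\sqrt n,$$
so that $\|\epsilon\|_2\to\sigma$ in probability. An estimator $\hat\beta$ has model error $w=\hat\beta-\beta$ and test error $\sigma^2+\|w\|_2^2$.

Put
$$L=\ln(p/n),\qquad N=\frac n{2L}.$$
We let $n\to\infty$ and assume
$$p/n\to\infty,\qquad \ln p=o(n/\ln n),\qquad s=o(N).\tag{1}$$
For Gaussian features, the second condition can be weakened to $\ln p=o(n)$. We assume nothing about the size of the entries of $\beta$. "With high probability" (w.h.p.) means with probability tending to one.

A *concave penalty* is a concave, non-decreasing function $\varphi:[0,\infty)\to[0,\infty)$, not identically zero, such that $\varphi(h)\le Ch^{q_0}$ on $[0,1]$ for some $C,q_0>0$. Such a function is subadditive, and $\varphi(h)/h$ is non-increasing. For a fixed $\gamma\in[0,\sigma)$, we study
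$$\min_b\ \mathcal R(b):=\frac1N\sum_{j=1}^p\varphi\big(\sqrt N\,|b_j|\big)\quad\text{subject to}\quad\|Y-Xb\|_2\le\gamma .\tag{2}$$
Exact overfitting is the case $\gamma=0$.

For $\varphi(h)=h^q$, the factors of $N$ do not affect the minimizer, and (2) is ordinary $\ell_q$-minimization. For SCAD and MCP, they place the knots at the usual scale $\sqrt{2\ln(p/n)/n}$.

## 3 Main results

For $r>0$, define
$$\Theta(r)=\sup_{h>0}\frac{2rh-h^2}{\varphi(h)} .$$
This function is convex and non-decreasing, with $r^2/\varphi(r)\le\Theta(r)\le4r^2/\varphi(2r)$. Let
$$\mathcal V=\int_\gamma^\sigma\frac{2r}{\Theta(r)}\,dr,\qquad \mathcal E=\int_\gamma^\sigma\Big(\frac{r\,\Theta'(r)}{\Theta(r)}-1\Big)\,2r\,dr .$$

**Theorem 1 (exact model error).** *Assume (1), and let $\varphi$ be a concave penalty. For every $\eta>0$, w.h.p. problem (2) has a minimizer, and every minimizer $\hat\beta=\beta+w$ satisfies*
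$$\big|\,\|w\|_2^2-\mathcal E\,\big|\le\eta,\qquad \|w_S\|_2\le\eta,\qquad \big|\mathcal R(\hat\beta)-\mathcal R(\beta)-\mathcal V\big|\le\eta .$$
*For any fixed sequence $\eta_n\to0$, the same bounds hold simultaneously for all feasible points whose objective is within $\eta_n$ of the minimum.*

All limits in the following corollaries are in probability.

**Corollary 2 ($\ell_q$-minimization and depth).** *For $\varphi(h)=h^q$ with $0<q\le1$,*
$$\|w\|_2^2\to(1-q)(\sigma^2-\gamma^2).$$
*In particular, fix $D\ge2$ and consider the networks $x\mapsto x^T(u_1\odot\cdots\odot u_D)$, where $\odot$ is the entrywise product. The interpolating networks that minimize $\sum_l\|u_l\|_2^2$ have test error tending to $(2-2/D)\sigma^2$.*

Let $M_\kappa$ be the MCP penalty with unit slope and knot $\kappa$. That is, $M_\kappa(h)=h-h^2/(2\kappa)$ for $h\le\kappa$, and $M_\kappa(h)=\kappa/2$ for $h\ge\kappa$.

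**Corollary 3 (when overfitting is harmless).** *Let $\gamma=0$. Then $0\le\mathcal E\le\sigma^2$. Moreover, $\mathcal E=0$ if and only if*
$$\varphi'(0+)<\infty\quad\text{and}\quad\varphi(h)\ge\varphi'(0+)\,M_\sigma(h)\ \text{ for all }h\ge0 .$$

**Corollary 4 (MCP, SCAD and capped $\ell_1$).** *If $\gamma=0$ and $M_\kappa(h)\le\varphi(h)\le\min\{h,\kappa/2\}$ for all $h$, then*
$$\|w\|_2^2\to(\sigma^2-\kappa^2)_+ .$$
*This covers MCP with knot $\kappa$, capped $\ell_1$ with cap $\kappa/2$, and SCAD whose two knots sum to $\kappa$.*

These results have several consequences.

**(i) The descent floor is flat and universal.** For $q<1$, adding features does not drive the error to zero. The limit is $(1-q)\sigma^2$ both for $p=n\ln n$ and for $p=e^{\sqrt n}$. It is the same for Gaussian and binary features, and for weak and strong signals.

**(ii) Depth turns harmless overfitting into tempered overfitting.** At depths $2$, $3$ and $4$, the limiting excess risks are $0$, $\sigma^2/3$ and $\sigma^2/2$. The true coefficients are estimated consistently at every depth, so all of the error lies on irrelevant features. Partial overfitting has a proportional price: each unit by which the squared training error is pushed below $\sigma^2$ adds $1-q$ units of test error.

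**(iii) Convexity is not necessary for harmless overfitting.** MCP is consistent exactly when its knot, in the original units, is at least $\sigma\sqrt{2\ln(p/n)/n}$. A penalty with infinite slope at zero is never consistent.

## 4 Main ideas of the proof

Dividing the responses by $\sigma$ and replacing $\varphi$ by $\varphi(\sigma\,\cdot)$, we may assume from now on that $\sigma=1$.

We begin with a heuristic. Suppose that the current residual has norm $r$. There are many columns whose correlation with it is about $1/\sqrt N$. Giving one of them the coefficient $h/\sqrt N$ lowers $r^2$ by $(2rh-h^2)/N$. It also adds $\varphi(h)/N$ to the penalty and $h^2/N$ to the squared model error. The lowest price per unit of $r^2$ is therefore $1/\Theta(r)$, and integrating gives $\mathcal V$.

For $\ell_q$, the best choice is $h=2r(1-q)/(2-q)$. The error added per unit of $r^2$ is then $h/(2r-h)=1-q$.

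The first proposition shows that the cost $\mathcal V$ can be attained.

**Proposition 5 (fitting the noise).** *For every $\eta>0$, w.h.p. there is $w$ with $\|\epsilon-Xw\|_2\le\gamma$ and $\mathcal R(w)\le\mathcal V+\eta$.*

We must then show that choosing the columns jointly does no better, and that near-optimality determines $\|w\|_2$. We do both by adding $\lambda\|w\|_2^2$ to the penalty, for small $\lambda$ of either sign. Define
$$c_\lambda(r)=\inf_{0<h<2r}\frac{\varphi(h)+\lambda h^2}{2rh-h^2},\qquad V_\lambda(r)=\int_0^r2t\,c_\lambda(t)\,dt .$$
Thus $c_0=1/\Theta$. Given $\bar r>1$, put
$$d_0=\frac{\varphi(4\bar r)}{(4\bar r)^2},\qquad\lambda_0=\min\Big\{\frac{d_0}2,\ \frac{c_0(\bar r)}4\Big\}.$$
We have $\varphi(h)\ge d_0h^2$ on $[0,4\bar r]$. Hence, for $|\lambda|\le\lambda_0$ and $0<r\le r'\le\bar r$,
$$|c_\lambda(r)-c_0(r)|\le\frac{|\lambda|}{d_0}c_0(r),\qquad V_\lambda(r')-V_\lambda(r)\ge2\lambda_0(r'^2-r^2).\tag{3}$$

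**Lemma 6 (one step).** *Let $|\lambda|\le\lambda_0$. Let $R,z$ be non-zero vectors with $\|R\|_2,\|R-z\|_2\le\bar r$. If $\tau>0$ satisfies $\sin^2\angle(R,z)\ge e^{-\tau}$, then*
$$V_\lambda(\|R\|_2)-V_\lambda(\|R-z\|_2)\le\tau\,\varphi\Big(\frac{\|z\|_2}{\sqrt\tau}\Big)+\lambda\|z\|_2^2 .$$

To apply the lemma, we sort the entries of an arbitrary $w$ and subtract their contributions from $\epsilon$ one block at a time. A union bound shows that the first $tN$ entries supply a total $\tau$ of at most about $t$, for every $t$. Concavity shows that saving this budget for smaller entries does not help. This leads to the following bound.

**Proposition 7 (lower bound).** *For every $M$ there is $\bar r>1$ with the following property. For each $|\lambda|\le\lambda_0$ and $\eta>0$, w.h.p. every $w$ with $\|w\|_2\le M$, $\mathcal R(w)\le M$ and $\|\epsilon-Xw\|_2\le\gamma$ satisfies*
$$\mathcal R(w)+\lambda\|w\|_2^2\ge V_\lambda(1)-V_\lambda(\gamma)+\lambda_0\|w_S\|_2^2-\eta .$$

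The next lemma supplies the bound on $\|w\|_2$, even when $\varphi$ is bounded.

**Lemma 8 (a priori bound).** *For every $M_0>0$ there is $M$ such that, w.h.p., every $w$ with $\|\epsilon-Xw\|_2\le\gamma$ and $\mathcal R(\beta+w)\le\mathcal R(\beta)+M_0$ has $\|w\|_2\le M$.*

Theorem 1 follows by comparing the two propositions and differentiating at $\lambda=0$. The appendices contain the full proofs.

## 5 Conclusions and future work

We found the exact price of overfitting for concave penalties in sparse regression with $p\gg n$. It equals $(1-q)\sigma^2$ for $\ell_q$, it never exceeds $\sigma^2$, and it vanishes exactly when the penalty dominates a critical MCP penalty.

Three questions remain open. First, we give no rate of convergence, and the case of BP [4] shows that convergence can be logarithmically slow. Second, our proofs use independent features, so they do not cover correlated designs or learned non-linear features. Third, our results concern global minimizers and near-minimizers. Gradient flow on a diagonal network can select a different interpolator [23], and it would be useful to know which training methods obey the law in Corollary 2.

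## Appendix A. Proof of Lemma 8 (a priori bound)

Throughout the appendices, $n$ is large and $\|\cdot\|=\|\cdot\|_2$. Constants $C$ do not depend on $n$. By (1), $L\to\infty$, $N\to\infty$ and $N=o(n)$. For fixed $t>0$, the number of sets of at most $tN$ columns is at most
$$\big(ep/(tN)\big)^{tN}=e^{(t+o(1))n/2}.\tag{4}$$
For a set $B$ of rows, let $P_B$ be the projection that sets these coordinates to zero.

**Lemma 9.** *There is $C_0$, depending only on the laws of the features and the noise, such that the following hold w.h.p. for each fixed $t>0$ and each fixed sequence $n'=o(n)$.*

*(a) For all $|I|\le tN$ and $|B|\le n'$, the singular values of $P_B[\epsilon,X_I]$ lie within $C_0\sqrt t$ of $1$.*

*(b) For all $v$, $\|Xv\|\le C(\|v\|+\|v\|_1/\sqrt N)$.*

*(c) For all $tN$-sparse $v$, $\|Xv\|\ge\ell_t\|v\|$, where $\ell_t>0$ is a constant.*

*Proof.* (a) We use [24, Theorem 4.6.1]. A $k\times d$ matrix with independent, centered, isotropic, uniformly sub-Gaussian rows has all its singular values within $C(\sqrt d+y)$ of $\sqrt k$, except with probability $2e^{-y^2}$. Take $y=\sqrt{tn}$, and apply a union bound over the sets $I$ counted in (4) and the $e^{o(n)}$ sets $B$.

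(b) Sort the entries of $v$ by magnitude and cut them into blocks of size $\lceil N\rceil$. The $\ell_2$-norms of the blocks after the first sum to at most $\|v\|_1/\sqrt N$. Apply (a) to each block.

(c) Choose $t_0$ with $C_0\sqrt{t_0}=1/2$, and put $\nu=1/(8+8C_0\sqrt t)$. Write a unit $tN$-sparse vector as $v=v'+v''$, where $v'$ contains its $\lfloor t_0N\rfloor$ largest entries. If $\|v''\|\le\nu$, then (a) gives $\|Xv\|\ge7/16-1/8>1/4$.

Otherwise, $\|v''\|_\infty/\|v''\|=O(N^{-1/2})$. Condition on the columns used by $v'$. The Berry–Esseen theorem gives $\Pr(|(Hv)_i|\le y)\le y/\nu$ for each fixed $y>0$. If $\|Xv\|\le y/2$, at least half the rows satisfy $|(Hv)_i|\le y$. Thus
$$\Pr(\|Xv\|\le y/2)\le2^n(y/\nu)^{n/2}.$$
On each support, take a $1/L$-net of these vectors. There are at most $e^{(t+o(1))n/2}$ net points in total, so a union bound applies when $y$ is small. By (a), passing from the net to all vectors loses $O(1/L)$. ∎

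We now prove Lemma 8. Subadditivity and Jensen's inequality give
$$|\mathcal R(\beta+w)-\mathcal R(\beta)-\mathcal R(w)|\le2\mathcal R(w_S)\le2\sqrt{s/N}\,\varphi(\|w\|).\tag{5}$$
Let $W=\|w\|$ and $t=1+M_0/\varphi(1)$. Fix $\eta\in(0,1)$, and suppose that $W\ge1/\eta$. Since $\varphi(\eta W)\ge\max\{\varphi(1),\eta\varphi(W)\}$, (5) yields $\mathcal R(w)\le t\,\varphi(\eta W)$.

Write $w=w'+w''$, where $w'$ contains the entries of magnitude greater than $\eta W/\sqrt N$. Then $w'$ is $tN$-sparse. Because $\varphi(h)/h$ is non-increasing, $\|w''\|_1\le t\eta W\sqrt N$, and hence $\|w''\|\le\sqrt t\,\eta W$. Also $\|Xw\|\le\gamma+\|\epsilon\|\le3$ w.h.p. Lemma 9 now gives
$$\ell_t(1-\sqrt t\,\eta)W\le\|Xw'\|\le3+Ct\eta W .$$
For a sufficiently small $\eta$, this implies $W\le6/\ell_t$. Take $M=\max\{1/\eta,6/\ell_t\}$. ∎

## Appendix B. Proof of Proposition 5 (fitting the noise)

Fix $\theta\in(1/2,1)$. Let $\mathsf P$ be the law of a column of $H$, and put
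$$\iota_n=L^{-1/2}+n^{-1/4},\qquad\chi_n=\big(\iota_n+\sqrt{(\ln n)/N}\big)^{1/2},\qquad D_n=2e^{(1+\theta)L/2}.$$
By (1), $\chi_n\to0$. For Gaussian features, every $\ell_\infty$ condition in this appendix is omitted and $\chi_n$ is not used. This is the only appendix that uses $\ln n=o(N)$.

**Lemma 10.** *Suppose that $\|\mu\|^2\le2\theta L$ and $\|\mu\|_\infty\le\chi_n$. There is a law $Q_\mu$ with $dQ_\mu/d\mathsf P\le D_n$ such that $Z\sim Q_\mu$ and $\xi=Z-\mathbb EZ$ satisfy, uniformly in $\mu$,*
$$\|\mathbb EZ-\mu\|\le C\iota_n,\qquad\|\xi\|^2\le(1+o(1))n,\qquad\mathbb Ee^{\langle v,\xi\rangle}\le e^{C\|v\|^2}\ \text{ for all }v .$$

*Proof.* Let $\Lambda$ be the log-moment generating function of one feature. It is smooth, with $\Lambda'(0)=0$ and $\Lambda''(0)=1$. Choose $t_i=(1+o(1))\mu_i$ with $\Lambda'(t_i)=\mu_i$. Let $Q^0$ have density $e^{\ell(Z)}$ with respect to $\mathsf P$, where $\ell(Z)=\sum_i(t_iZ_i-\Lambda(t_i))$.

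Under $Q^0$, the variables $Z_i-\mu_i$ are independent, centered and uniformly sub-Gaussian, with variances $1+o(1)$. The variable $\ell(Z)$ has mean $(1+o(1))\|\mu\|^2/2\le(\theta+o(1))L$ and variance $O(L)$. For Gaussian features, $Q^0=\mathcal N(\mu,I)$, so these facts need no bound on $\|\mu\|_\infty$.

By Chebyshev's inequality, the event
$$G=\Big\{\ell(Z)\le\tfrac{1+\theta}2L,\quad\|Z-\mu\|^2\le\mathbb E_{Q^0}\|Z-\mu\|^2+n^{3/4}\Big\}$$
satisfies $Q^0(G^c)\le C\iota_n^2$. Take $Q_\mu=Q^0(\,\cdot\mid G)$. For a unit vector $v$, the Cauchy–Schwarz inequality gives
$$|\mathbb E_{Q_\mu}\langle v,Z-\mu\rangle|\le2\,|\mathbb E_{Q^0}[\langle v,Z-\mu\rangle1_{G^c}]|\le C\iota_n .$$
The density and norm bounds follow from the definition of $G$. Conditioning on $G$ at most doubles tail probabilities, which gives the sub-Gaussian bound. ∎

**Step 1: a schedule.** There is a step function $a:(0,1]\to(0,1]$ with finitely many pieces such that
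$$\int_0^12r\Big[\frac{\varphi(a(r)r)}{r^2(2a(r)-a(r)^2)}-c_0(r)\Big]dr\le\eta/2 .\tag{6}$$
The integrand is non-negative. To obtain $a$, note that the infimum defining $c_0(r)$ may be restricted to $h\le r$. On an interval $[r_*,1]$, continuity and compactness give a nearly optimal step function. On $(0,r_*)$ take $a=1$. This part contributes at most $\int_0^{r_*}2\varphi(r)\,dr/r$, which tends to $0$ with $r_*$.

Define deterministic sequences by
$$r_0=1,\qquad a_k=a(r_k),\qquad b_k=\theta a_k-a_k^2/2,\qquad r_{k+1}=(1-b_k/N)\,r_k .$$
Both $a_k$ and $b_k$ are bounded away from zero. In particular, $r_n\le e^{-cL}$ for some $c>0$.

**Step 2: selecting columns.** Start from $w=0$. After $k$ steps, write $\sqrt n\,\epsilon-Hw=r_kx_k$. Call $x_k$ *regular* if
$$\|x_k\|^2\le n/\theta\quad\text{and}\quad\|x_k\|_\infty\le\chi_n\sqrt N .$$
We condition on the noise. W.h.p. it satisfies $\|x_0\|^2=(1+o(1))n$ and $\|x_0\|_\infty\le C\sqrt{\ln n}$, so $x_0$ is regular.

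If $x_k$ is regular, then $\mu_k=\theta x_k/\sqrt N$ satisfies the hypotheses of Lemma 10. Scan the columns that have not yet been inspected, accepting $H_j$ with probability $D_n^{-1}(dQ_{\mu_k}/d\mathsf P)(H_j)$. Give the first accepted column, called $Z_{k+1}$, the coefficient $a_kr_k/\sqrt N$. Stop at the first irregular $x_k$ or at $k=n$, and call this time $T$.

With an infinite supply of columns, $Z_{k+1}$ has conditional law $Q_{\mu_k}$. The expected total number of inspected columns is at most $nD_n=o(p)$. Hence the available $p$ columns suffice w.h.p.

**Step 3: the residual stays regular.** Write $Z_{k+1}=\mu_k+e_k+\xi_{k+1}$, where $\|e_k\|\le C\iota_n$ and $\xi_{k+1}$ is conditionally centered. Then
$$x_{k+1}=A_kx_k-\Gamma_k(e_k+\xi_{k+1}),\qquad A_k=\frac{1-\theta a_k/N}{1-b_k/N},\qquad\Gamma_k=\frac{a_k}{\sqrt N(1-b_k/N)}.$$
Here $1-A_k\ge c/N$ and $\Gamma_k^2=(1+o(1))(1-A_k^2)$.

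Let $y_0=x_0$ and $y_{k+1}=A_ky_k-\Gamma_k\xi_{k+1}$, with $\xi_j=0$ for $j>T$. Summing a geometric series gives
$$\|x_k-y_k\|\le C\iota_n\sqrt N\qquad(k\le T).\tag{7}$$
Put $\Pi_{j,k}=\prod_{i=j}^{k-1}A_i$. By telescoping,
$$\sum_{j=1}^k\Pi_{j,k}^2\Gamma_{j-1}^2=(1+o(1))(1-\Pi_{0,k}^2).$$
Each coordinate of $y_k-\Pi_{0,k}x_0$ is therefore a martingale sum with sub-Gaussian variance proxy $O(1)$. It follows that w.h.p. $\|y_k\|_\infty\le C\sqrt{\ln n}$ for all $k\le n$.

Next,
$$\|y_k\|^2=\Pi_{0,k}^2\|x_0\|^2+\sum_{j=1}^k\Pi_{j,k}^2\Gamma_{j-1}^2\|\xi_j\|^2-2\sum_{j=1}^k\Pi_{j,k}^2A_{j-1}\Gamma_{j-1}\langle y_{j-1},\xi_j\rangle .$$
The first two terms total at most $(1+o(1))n$. For $j\le T$, regularity and (7) give $\|y_{j-1}\|^2\le Cn$. The last term thus has variance proxy $O(n)$, and w.h.p. it is $O(\sqrt{n\ln n})$ for all $k\le n$.

Using (7) again, we obtain $\|x_T\|^2\le(1+o(1))n$ and $\|x_T\|_\infty\le C\chi_n^2\sqrt N$. So $x_T$ is regular, which forces $T=n$. After any $k\le n$ steps, we therefore have $\|\epsilon-Xw\|\le r_k/\sqrt\theta$.

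**Step 4: the cost.** We have $1/N=(r_j-r_{j+1})/(b_jr_j)$, and $\varphi(ar)/r$ is non-increasing in $r$. Hence, after $k$ steps,
$$\mathcal R(w)=\frac1N\sum_{j<k}\varphi(a_jr_j)\le\int_{r_k}^1\frac{2\varphi(a(r)r)}{r\,(2\theta a(r)-a(r)^2)}\,dr+O(1/N).$$
The last term accounts for the finitely many steps that cross a jump of $a$.

If $\gamma>0$, use the first $k$ with $r_k\le\gamma\sqrt\theta$. Then $w$ is feasible and $r_k\to\gamma\sqrt\theta$.

If $\gamma=0$, use $k=n$ and remove the remaining residual as follows. Let $I$ consist of the first $C_1n$ columns, where $C_1$ is a large integer. By the theorem quoted in the proof of Lemma 9, w.h.p. $X_I^T$ has smallest singular value at least $1$. The residual thus equals $Xv$ for some $v$ supported on $I$ with $\|v\|\le2e^{-cL}$. By Jensen's inequality, $\mathcal R(v)\le2C_1L\,\varphi(2e^{-cL})\to0$. Replace $w$ by $w+v$.

In both cases, taking $\theta$ close to $1$ and using (6) completes the proof. ∎

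## Appendix C. Proof of Lemma 6 (one step)

Write $r=\|R\|$, $r'=\|R-z\|$, $u=\|z\|$ and $\rho=\cos\angle(R,z)$. Then
$$r'^2=r^2-2ur\rho+u^2,\qquad\rho^2\le-\ln(1-\rho^2)\le\tau .$$

**Case 1: $r'<r$.** Here $\rho>0$ and $x=u/(r\rho)$ lies in $(0,2)$. Put $t=2x-x^2\in(0,1]$, so that $r'^2=r^2(1-t\rho^2)$. Consider
$$r(v)=re^{-tv/2},\qquad h(v)=x\,r(v).$$
The curve $r(v)$ reaches $r'$ at the time
$$\tau'=-t^{-1}\ln(1-t\rho^2)\le-\ln(1-\rho^2)\le\tau,$$
where the first inequality uses convexity of $y\mapsto-\ln(1-y)$. Moreover,
$$-\frac d{dv}r(v)^2=2r(v)h(v)-h(v)^2,\qquad\int_0^{\tau'}h^2\,dv=\frac{x^2(r^2-r'^2)}t=u^2 .$$
The definition of $c_\lambda$ now gives
$$V_\lambda(r)-V_\lambda(r')\le\int_0^{\tau'}\varphi(h)\,dv+\lambda u^2 .$$
Extend $h$ by zero to $[0,\tau]$. By the Jensen and Cauchy–Schwarz inequalities, the integral is at most $\tau\varphi(u/\sqrt\tau)$.

**Case 2: $r'\ge r$.** If $u\le4r|\rho|$, then $u/\sqrt\tau\le4\bar r$. The right side of the claimed inequality is then at least $(d_0+\lambda)u^2\ge0$, while the left side is non-positive.

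If $u>4r|\rho|$, then $u^2\le2(r'^2-r^2)$. By (3), the left side is at most $-\lambda_0u^2\le\lambda u^2$. ∎

## Appendix D. Proof of Proposition 7 (lower bound)

Fix a large integer $J$, and put
$$m=\lfloor N/J^2\rfloor,\qquad\delta=m/N,\qquad K=J^4,\qquad k_*=\lceil JN\rceil .$$

### D.1 Gaussian substitutes

For each set $I$ of $m$ columns, consider the unit vectors supported on $I$ with $\|u\|_\infty\le N^{-1/8}$. Choose among them a $1/L$-net with at most $(3L)^m=e^{o(n)}$ points. Let $\mathcal U$ be the disjoint union of these nets, so that each element carries its index set $I$.

Let $\mathcal W$ be the set of vectors with exactly $k_*$ non-zero entries, each equal to $\pm k_*^{-1/2}$. By (4),
$$|\mathcal U|\le e^{(\delta+o(1))n/2},\qquad|\mathcal W|\le e^{(J+o(1))n/2}.$$

**Lemma 11.** *There are $\zeta_n,\pi_n\to0$ and, on an enlarged probability space, vectors $g_u\sim\mathcal N(0,I_n/n)$ for $u\in\mathcal U\cup\mathcal W$, with the following properties. W.h.p., simultaneously for all row sets $B$ with $|B|\le2\sqrt{\pi_n}\,n$:*

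*(a) For each $u$, at most $\pi_nn$ entries of $Xu-g_u$ exceed $\zeta_n/\sqrt n$ in magnitude. We call these the bad rows of $u$.*

*(b) $\|g_u\|\le\sqrt J+2$ for $u\in\mathcal W$, and $\big|\|P_Bg_u\|-1\big|\le2/J$ for $u\in\mathcal U$.*

*(c) Let $|I_0|=Jm$ and $J<k\le K$. Let $u_{J+1},\dots,u_k\in\mathcal U$ have index sets disjoint from one another and from $I_0$. Let $E_l$ be the span of $P_B\epsilon$, the columns of $P_BX_{I_0}$, and the vectors $P_Bg_{u_i}$ with $J<i<l$. Then the numbers $\tau_l=-\ln\sin^2\angle(P_Bg_{u_l},E_l)$ are positive and satisfy*
$$\sum_{l=J+1}^k\tau_l\le(k+1)\delta .$$

*Proof.* (a) Let $F$ be the distribution function of $Z=(Hu)_i$, and let $\Phi$ be the standard normal one. By the Berry–Esseen theorem, $\|F-\Phi\|_\infty\le CN^{-1/8}$. Using an independent uniform variable $U$ on $[0,1]$ for each pair $(u,i)$, set
$$G=\Phi^{-1}\big((1-U)F(Z-)+UF(Z)\big),\qquad(g_u)_i=G/\sqrt n .$$
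Then $G$ is standard normal and $|\Phi(G)-\Phi(Z)|\le CN^{-1/8}$. Hence there is a sequence $\zeta_n\to0$, with $\zeta_n\ge1/n$, such that $\Pr(|G-Z|>\zeta_n)\le\zeta_n$ uniformly in $u$.

Put $\pi_n=(\ln(1/\zeta_n))^{-1/2}$. The rows are independent, so $u$ has more than $\pi_nn$ bad rows with probability at most $2^n\zeta_n^{\pi_nn}=2^ne^{-n/\pi_n}$. There are only $e^{O(n)}$ vectors $u$, which proves (a).

(b) By Gaussian concentration, the two failure probabilities are at most $e^{-(\sqrt J+1)^2n/2}$ and $2e^{-(2/J^2-o(1))n}$. Take a union bound over $u$ and the $e^{o(n)}$ sets $B$.

(c) Fix $B$, $I_0$ and the vectors $u_l$. Each $g_{u_l}$ depends only on its own columns and uniform variables. It is therefore independent of $\epsilon$, $X_{I_0}$ and the preceding substitutes. In particular, $0<\tau_l<\infty$ almost surely.

Condition on these earlier variables. Enlarge $E_l$ inside the range of $P_B$ to a deterministic even dimension $2d=o(n)$, which can only increase $\tau_l$. The squared sine then has the law $\mathrm{Beta}(A,d)$, where $A=(n-|B|-2d)/2$. With $\vartheta=1/(2K+2)$ and $t=(1-\vartheta)n/2$, the conditional expectation of $e^{t\tau_l}$ is at most
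$$\prod_{j=0}^{d-1}\frac{A+j}{A-t+j}\le(2/\vartheta)^d=e^{o(n)} .$$
By Markov's inequality, the bound in (c) fails with probability at most
$$e^{-t(k+1)\delta+o(n)}\le e^{-(k+1/2)\delta n/2+o(n)} .$$
There are at most $e^{k\delta n/2+o(n)}$ choices of $B$, $I_0$ and $u_{J+1},\dots,u_k$. A union bound completes the proof. ∎

### D.2 The deterministic argument

We work on the events of Lemmas 9 and 11. The symbol $\omega$ denotes a quantity that tends to zero, uniformly in $w$, when first $n\to\infty$ and then $J\to\infty$.

**Step 1: choice of $\bar r$.** At most $NM/\varphi(1)$ entries of $w$ exceed $1/\sqrt N$ in magnitude. The other entries have $\ell_1$-norm at most $\sqrt NM/\varphi(1)$. Since $\|w\|\le M$, it follows that $\|w\|_1\le M_1\sqrt N$ for a constant $M_1$.

By Lemma 9(b), we can choose $\bar r\ge2+M$ such that $\|\epsilon-Xw_I\|\le\bar r-1$ for every index set $I$. Neither $M_1$ nor $\bar r$ depends on $J$.

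**Step 2: decomposition.** Sort the entries of $w$ by decreasing magnitude. Write $w=v_1+v_2+\cdots$ in consecutive blocks of $m$ entries, and put $\alpha_k=\|v_k\|$. The sequence $\alpha_k$ is non-increasing. Define the head and the tail by
$$w^{\rm hd}=\sum_{k\le J}v_k,\qquad w^{\rm tl}=\sum_{k>K}v_k .$$
Let $K'$ be the last index in $(J,K]$ with $\alpha_k>N^{-1/4}$. If there is none, let $K'=J$.

The $i$-th largest entry of $w$ is at most $M_1\sqrt N/i$. Hence $\|v_k/\alpha_k\|_\infty\le N^{-1/8}$ for $J<k\le K'$. For these $k$, let $u_k\in\mathcal U$ be a net point on the same block, within $1/L$ of $v_k/\alpha_k$. Similarly,
$$\sqrt N\,\|w^{\rm tl}\|_\infty\le h_J:=2M_1/J^2,\qquad\|w^{\rm tl}\|^2\le M_1h_J .$$

**Step 3: the tail.** The convex hull of $\mathcal W$ is $\{v:\|v\|_\infty\le k_*^{-1/2},\ \|v\|_1\le k_*^{1/2}\}$. Therefore $w^{\rm tl}\in\nu\,\mathrm{conv}\,\mathcal W$, where
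$$\nu=\max\big\{\|w^{\rm tl}\|_1/\sqrt{k_*},\ \sqrt{k_*}\,\|w^{\rm tl}\|_\infty\big\}.$$
For $u\in\mathcal W$, let $f_u$ be the restriction of $Xu-g_u$ to the bad rows of $u$. Lemmas 9 and 11 give $\|Xu-f_u\|\le\sqrt J+3$ and $\|f_u\|_1\le C_J\sqrt{\pi_nn}$. Taking convex combinations, we obtain a vector $f$ with
$$\|Xw^{\rm tl}-f\|\le(\sqrt J+3)\nu\le\|w^{\rm tl}\|_1/\sqrt N+\omega,\qquad\|f\|_1\le C_J\sqrt{\pi_nn}.$$

Let $B$ consist of the bad rows of $u_{J+1},\dots,u_{K'}$ and the positions of the $\lceil\sqrt{\pi_n}\,n\rceil$ largest entries of $f$ in magnitude. Then $|B|\le2\sqrt{\pi_n}\,n$ and $\|P_Bf\|\le C_J\pi_n^{1/4}$. Thus
$$\|P_BXw^{\rm tl}\|\le\|w^{\rm tl}\|_1/\sqrt N+\omega .\tag{8}$$

**Step 4: the path of residuals.** For $J<k\le K'$, define
$$R_J=P_B(\epsilon-Xw^{\rm hd}),\qquad z_k=\alpha_kP_Bg_{u_k},\qquad R_k=R_{k-1}-z_k .$$
Write $r_k=\|R_k\|$. By Lemmas 9(a) and 11(a), $R_k$ is within $o(1)$ of $P_B(\epsilon-X\sum_{l\le k}v_l)$. In particular, $r_k\le\bar r$. The blocks with $K'<k\le K$ contribute $o(1)$ to both $w$ and $Xw$. Lemma 9(a) with $t=1/J$, together with (8), therefore gives
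$$r_J^2=1+\|w^{\rm hd}\|^2+\omega,\qquad r_{K'}\le\gamma+\|w^{\rm tl}\|_1/\sqrt N+\omega .\tag{9}$$
By Lemma 11(b),
$$\sum_{k=J+1}^{K'}\|z_k\|^2=\|w\|^2-\|w^{\rm hd}\|^2+\omega .$$

Apply Lemma 11(c), with $I_0$ the index set of the head. Since $R_{k-1}\in E_k$, we have $\sin^2\angle(R_{k-1},z_k)\ge e^{-\tau_k}$. All the $R_k$ are non-zero, because $R_J\ne0$ and $z_k\notin E_k$. Summing Lemma 6, and using $\varphi(ch)\le c\varphi(h)$ for $c\ge1$, gives
$$V_\lambda(r_J)-V_\lambda(r_{K'})\le\Big(1+\frac2J\Big)\sum_{k=J+1}^{K'}\tau_k\varphi\Big(\frac{\alpha_k}{\sqrt{\tau_k}}\Big)+\lambda\big(\|w\|^2-\|w^{\rm hd}\|^2\big)+\omega .\tag{10}$$

**Step 5: using the budget.** The function $\psi(x)=\varphi(\sqrt x)$ is concave and non-decreasing. With $\psi'$ its right derivative, the function $\Psi(x)=\psi(x)-x\psi'(x)$ is non-decreasing and satisfies $0\le\Psi\le\psi$. Put $x_k=\alpha_k^2/\delta$. The tangent to $\psi$ at $x_k$ gives
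$$\tau_k\,\varphi(\alpha_k/\sqrt{\tau_k})=\tau_k\,\psi(\delta x_k/\tau_k)\le\delta\psi(x_k)+(\tau_k-\delta)\Psi(x_k).$$
By Lemma 11(c), every partial sum $\sum_{l=J+1}^k(\tau_l-\delta)$ is at most $(J+1)\delta$. The weights $\Psi(x_k)$ are non-negative and non-increasing in $k$. Summation by parts yields
$$\sum_{k=J+1}^{K'}(\tau_k-\delta)\Psi(x_k)\le(J+1)\delta\,\psi(x_{J+1})\le\frac{J+1}{J-1}\,\delta\sum_{k=2}^J\psi(x_k).$$
Every entry of block $k-1$ has magnitude at least $\alpha_k/\sqrt m$, so $\delta\psi(x_k)\le\mathcal R(v_{k-1})$. Consequently,
$$\sum_{k=J+1}^{K'}\tau_k\varphi\Big(\frac{\alpha_k}{\sqrt{\tau_k}}\Big)\le\frac{J+1}{J-1}\,\mathcal R(w-w^{\rm tl}).\tag{11}$$

**Step 6: the two ends of the path.** By (3), (9) and the continuity of $V_\lambda$,
$$V_\lambda(r_J)\ge V_\lambda(1)+2\lambda_0\|w^{\rm hd}\|^2-\omega .\tag{12}$$
We also claim that
$$V_\lambda(r_{K'})-V_\lambda(\gamma)\le\mathcal R(w^{\rm tl})+\omega .\tag{13}$$
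To see this, note that concavity gives
$$\mathcal R(w^{\rm tl})\ge\frac{\varphi(h_J)}{h_J}\cdot\frac{\|w^{\rm tl}\|_1}{\sqrt N}.$$

If $\varphi'(0+)=\infty$, then $\mathcal R(w)\le M$ forces $\|w^{\rm tl}\|_1/\sqrt N\le\omega$. So $r_{K'}\le\gamma+\omega$, and (13) follows.

If $\varphi'(0+)<\infty$, letting $h\to0$ in the definition of $c_\lambda$ shows that $0\le V_\lambda'\le\varphi'(0+)$. Since $\varphi(h_J)/h_J\to\varphi'(0+)$, (13) follows from (9).

Combining (10)–(13) gives
$$\mathcal R(w)+\lambda\|w\|^2\ge V_\lambda(1)-V_\lambda(\gamma)+(2\lambda_0+\lambda)\|w^{\rm hd}\|^2-\omega .$$
Finally, $s\le Jm$ implies $\|w_S\|\le\|w^{\rm hd}\|$. Choosing $J$ large proves the proposition. ∎

## Appendix E. Proof of Theorem 1 (exact model error)

**Step 1: bounds on the error.** By Proposition 5 and subadditivity, w.h.p. the infimum in (2) is at most $\mathcal R(\beta)+\mathcal V+o(1)$. By Lemma 8, the feasible points with objective at most $\mathcal R(\beta)+\mathcal V+1$ form a compact set. Hence the infimum is attained.

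Let $\beta+w$ be any near-minimizer as in the theorem. Lemma 8 and (5) give
$$\|w\|\le M,\qquad\mathcal R(w)=\mathcal R(\beta+w)-\mathcal R(\beta)+o(1)\le\mathcal V+o(1).$$
Enlarge $M$ so that $M\ge\mathcal V+1$, and put $G(\lambda)=V_\lambda(1)-V_\lambda(\gamma)$. Then $G(0)=\mathcal V$.

Proposition 7 with $\lambda=0$ shows that $\mathcal R(w)\to\mathcal V$ and $\|w_S\|\to0$. Applying it with $\pm\lambda$, for a fixed $0<\lambda\le\lambda_0$, gives
$$\frac{G(\lambda)-G(0)}\lambda-o(1)\le\|w\|^2\le\frac{G(0)-G(-\lambda)}\lambda+o(1).$$
All these bounds are uniform over the near-minimizers. It remains to show that $G'(0)=\mathcal E$.

**Step 2: the derivative.** Let $\mathcal K$ be the closure of the bounded set
$$\big\{\big(2h/\varphi(h),\ h^2/\varphi(h)\big):0<h\le2\bar r\big\}.$$
For $0<r\le\bar r$,
$$\Theta(r)=\max_{(A,B)\in\mathcal K}(rA-B),\qquad\frac1{c_\lambda(r)}=\max_{(A,B)\in\mathcal K}\frac{rA-B}{1+\lambda B}.$$
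The convex function $\Theta$ is differentiable at almost every $r$. At such a point the first maximizer is unique, namely $A=\Theta'(r)$ and $B=r\Theta'(r)-\Theta(r)$.

Uniformly on $\mathcal K$, the second objective equals $(rA-B)(1-\lambda B)+O(\lambda^2)$. By compactness, its maximizers converge to this unique pair as $\lambda\to0$. Hence $1/c_\lambda(r)$ has derivative $-\Theta(r)B$ at $\lambda=0$, and so
$$\frac{\partial c_\lambda(r)}{\partial\lambda}\Big|_{\lambda=0}=\frac{r\Theta'(r)}{\Theta(r)}-1 .$$
By (3), the difference quotients are bounded by $c_0(r)/d_0$, and $2rc_0(r)$ is integrable on $(0,1]$. Dominated convergence gives $G'(0)=\mathcal E$. ∎

## Appendix F. Proofs of the corollaries

We return to general $\sigma$.

**Proof of Corollary 2.** Substituting $h=xr$ shows that $\Theta(r)=\Theta(1)\,r^{2-q}$. Hence $r\Theta'/\Theta-1=1-q$.

By the AM–GM inequality, the minimum of $\sum_l\|u_l\|^2$ subject to $u_1\odot\cdots\odot u_D=b$ is $D\sum_j|b_j|^{2/D}$. The networks in question therefore solve (2) with $q=2/D$ and $\gamma=0$. ∎

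**Proof of Corollary 3.** We have
$$\frac{\Theta(r)}r=\sup_{h>0}\frac{2h-h^2/r}{\varphi(h)},\qquad\frac{\Theta(r)}{r^2}=\sup_{0<x<2}\frac{2x-x^2}{\varphi(xr)} .$$
The first function is non-decreasing and the second is non-increasing. Thus $1\le r\Theta'/\Theta\le2$ almost everywhere, which gives $0\le\mathcal E\le\sigma^2$. It also shows that $\mathcal E=0$ exactly when $\Theta(r)/r$ is constant on $(0,\sigma]$.

Since $2/\varphi'(0+)\le\Theta(r)/r\le4r/\varphi(2r)$, this ratio tends to $2/\varphi'(0+)$ as $r\to0$. As $\Theta>0$, it is constant on $(0,\sigma]$ exactly when $\varphi'(0+)<\infty$ and $\Theta(\sigma)\le2\sigma/\varphi'(0+)$. The last inequality says that
$$\varphi(h)\ge\varphi'(0+)\Big(h-\frac{h^2}{2\sigma}\Big)\quad\text{for all }h>0 .$$
Because $\varphi$ is non-decreasing, this is equivalent to $\varphi\ge\varphi'(0+)M_\sigma$. ∎

**Proof of Corollary 4.** Taking $h\to0$ and $h=r$, the upper bound on $\varphi$ gives $\Theta(r)\ge\max\{2r,2r^2/\kappa\}$.

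For $r\le\kappa$, we have $2rh-h^2\le2rM_\kappa(h)\le2r\varphi(h)$, so $\Theta(r)=2r$. Since $\Theta(r)/r^2$ is non-increasing, it follows that $\Theta(r)=2r^2/\kappa$ for $r\ge\kappa$. Thus $r\Theta'/\Theta-1$ equals $0$ below $\kappa$ and $1$ above it. This gives $\mathcal E=(\sigma^2-\kappa^2)_+$.

MCP and capped $\ell_1$ are the two extreme cases of the hypothesis. For SCAD with knots $\kappa_1<\kappa_2$, the derivative equals $1$ on $[0,\kappa_1]$ and falls linearly to $0$ at $\kappa_2$. Its plateau is therefore $\kappa/2$, where $\kappa=\kappa_1+\kappa_2$, and $\varphi(h)\le\min\{h,\kappa/2\}$. The difference $\varphi'-M_\kappa'$ is first non-negative, then non-positive, and has integral zero. Hence $\varphi\ge M_\kappa$. ∎
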